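# Worst-case guarantees for continuation methods on layout and partition quadratic assignment problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quadratic assignment problem; Continuation; Gaussian smoothing; Lagrangian smoothing; Approximation algorithm

## Abstract

We give a deterministic continuation algorithm for quadratic assignment problems with nonnegative flows and a fixed number of location types. Up to any fixed error, it attains the expected cost and loads of any edgewise Gaussian rounding rule, without solving a semidefinite program. It needs a bounded number of restarts and $O(n)$ eigenvector steps. For facility layout with arbitrary locations in a cube of fixed dimension, with Manhattan distances and total flow normalized, it yields a permutation of cost $O(\sqrt{\mathrm{QAP}})+\eta$ for any fixed $\eta>0$, where QAP is the optimal value. It also yields the ratio 0.877 for maximum bisection and every ratio below the Goemans–Williamson constant for maximum cut. Finally, Lagrangian smoothing with a curvature test and a fine schedule is shown to have ratio at least 0.694 on an encoding of unweighted maximum cut.

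## 1. Introduction

The quadratic assignment problem (QAP) places $n$ facilities at $n$ locations:

$$\min\ \operatorname{trace}(AXBX^T)\quad\text{s.t.}\quad X\in\Pi_n. \tag{1.1}$$

Here $A$ and $B$ are the symmetric flow and distance matrices, and $\Pi_n$ is the set of permutation matrices, with convex hull $P_n$. Unless P = NP, no polynomial algorithm has a bounded ratio, even for locations on a line [13].

Continuation methods follow local solutions of subproblems that start smooth and end at the original objective. Xia [19] uses the subproblems

$$\min\ PL(X;\mu)=\operatorname{trace}(AXBX^T)+\mu\operatorname{trace}(XX^T)\quad\text{s.t.}\quad X\in P_n, \tag{1.2}$$

with decreasing $\mu$. Related methods appear in [5,20]. Xia reports errors that are mostly below one percent. His error bound, however, can be evaluated only after the algorithm has stopped. We ask what a continuation method can guarantee in advance.

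The strongest known guarantees for the cut and bisection cases of (1.1) come from semidefinite programming (SDP). Maximum cut has the ratio $\alpha_{GW}=0.8785\ldots$ [7]. Assignment constraints are harder to handle. Raghavendra and Tan [15] used the Lasserre hierarchy for them, and Austrin et al. [4] then obtained 0.8776 for maximum bisection. Faster ways to solve such relaxations are given in [3,8,10]. Without an SDP relaxation, the best published ratios known to us are 0.614 for maximum cut [16,18] and 1/2 for maximum bisection.

We show that continuation can replace both the relaxation and the hierarchy when the number of location types is fixed (Theorem 3.1). This gives the ratios $\alpha_{GW}-\eta$ and 0.877 by a continuation method. It also gives a bound for layout problems with arbitrary nonnegative flows and arbitrary locations in fixed dimension (Theorem 4.1). To our knowledge, that bound was not known for any polynomial algorithm. Its bisection case is in [15].

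Several ingredients are borrowed. Gaussian smoothing is a standard continuation device [11]. Curvature steps were used for spin glasses by Subag [17], and diffusions driven by SDP solutions were used for rounding in [1]. Our restarts use a potential argument of the kind in [6], and they play the role that conditioning plays in [15].

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 derives the approximation results. Section 5 returns to the subproblems (1.2), and Section 6 concludes.

**Notation.** The vector of ones is $e$, and $e_p$ is the $p$-th unit vector. Unless defined otherwise, norms and inner products are Euclidean or Frobenius. The standard normal distribution function is $\Phi$. The optimal value of (1.1) is denoted by QAP.

## 2. Gaussian smoothing algorithm

In Sections 2–4, $A$ is nonnegative with zero diagonal and $e^TAe=1$. A pair $i<j$ with $A_{ij}>0$ is an *edge*, of weight $w_{ij}=2A_{ij}$. Let $d_i$ be the total weight of the edges at $i$, and put $\omega_i=d_i+1/n$. Then

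$$\sum_{ij}w_{ij}=1,\qquad \sum_i d_i=2,\qquad\sum_i\omega_i=3.$$

We first assume that the locations have $q$ *types*. Two locations of types $p$ and $p'$ are at distance $b_{pp'}\in[0,1]$, and a fraction $c_p$ of the locations has type $p$. For probability vectors $x_1,\dots,x_n\in\mathbb R^q$, define

$$f(x)=\sum_{ij}w_{ij}\,x_i^Tb\,x_j,\qquad \operatorname{load}(x)=\frac1n\sum_i x_i .$$

Problem (1.1) is to minimize $f$ over $x_i\in\{e_1,\dots,e_q\}$ subject to $\operatorname{load}(x)=c$.

A *local system* $\nu$ consists of a probability vector $\pi_i\in\mathbb R^q$ for each facility and, for each edge, a joint distribution $\nu_{ij}\in\mathbb R^{q\times q}$ with marginals $\pi_i,\pi_j$. Put

$$\operatorname{cost}(\nu)=\sum_{ij}w_{ij}\langle b,\nu_{ij}\rangle,\qquad \operatorname{load}(\nu)=\frac1n\sum_i\pi_i .$$

Let $L_\tau$ be the polytope of local systems with load $c$ and cost at most $\tau$. For arrays $\Delta=(\Delta_i,\Delta_{ij})$ of the same shape as $\nu$, we use the Hilbert norm

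$$\|\Delta\|^2=\sum_i\omega_i\|\Delta_i\|^2+\sum_{ij}w_{ij}\|\Delta_{ij}\|^2. \tag{2.1}$$

Any two local systems are at squared distance at most 8.

If $(p,p')$ has law $\nu_{ij}$, the covariance matrix of $(e_p,e_{p'})$ has the blocks

$$\Sigma_{ii}=\operatorname{Diag}(\pi_i)-\pi_i\pi_i^T,\qquad \Sigma_{ij}=\Sigma_{ji}^T=\nu_{ij}-\pi_i\pi_j^T,\qquad \Sigma_{jj}. \tag{2.2}$$

Let $(G_i,G_j)$ be a pair of $q\times k$ matrices whose $k$ pairs of columns are independent centered Gaussian vectors with this covariance.

**Definition 2.1.** A *Gaussian rounding rule* assigns to each local system $\nu$ with positive entries measurable maps $R_i:\mathbb R^{q\times k}\to\{e_1,\dots,e_q\}$, $i=1,\dots,n$. Its *expected cost* and *expected load* are

$$C(\nu)=\sum_{ij}w_{ij}\,\mathbb E\big[R_i(G_i)^Tb\,R_j(G_j)\big],\qquad \Lambda(\nu)=\frac1n\sum_i\mathbb E R_i(G_i).$$

Each expectation involves only one edge or one facility. In general $G_1,\dots,G_n$ have no joint law, so the rule cannot be sampled. Even when a joint law exists, the sampled load need not be close to $\Lambda(\nu)$. In [4,15], semidefiniteness removes the first obstacle and the hierarchy removes the second. We use the rule only to define a smoothing function.

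Fix $\eta\in(0,1)$. From here through Theorem 3.1, all constants depend only on $q,k,\eta$.

Let $\tilde\nu$ be obtained from $\nu$ by replacing each type, independently with probability $\eta$, by a uniformly random type. Denote its blocks (2.2) by $\tilde\Sigma$, and put $P=I-ee^T/q$. The law of total covariance gives

$$\tilde\Sigma_{ij}=(1-\eta)^2\Sigma_{ij},\qquad \tilde\Sigma_{ii}-(1-\eta)^2\Sigma_{ii}\succeq\frac\eta q P. \tag{2.3}$$

Let $N_i$ have $k$ independent centered Gaussian columns with covariance $\tilde\Sigma_{ii}-(1-\eta)^2\Sigma_{ii}$. Using the maps $R_i$ that the rule assigns to $\tilde\nu$, define

$$r_i(z_i)=\mathbb E\,R_i\big((1-\eta)Pz_i+N_i\big),\qquad z_i\in\mathbb R^{q\times k}.$$

For $z=(z_1,\dots,z_n)$ and $\mu\in[0,1]$, with $G_i,G_j$ taken from $\nu$, set

$$F(z;\mu)=\sum_{ij}w_{ij}\,\mathbb E\big[r_i(z_i+\sqrt\mu G_i)^Tb\,r_j(z_j+\sqrt\mu G_j)\big],$$

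$$M(z;\mu)=\frac1n\sum_i\mathbb E\,r_i(z_i+\sqrt\mu G_i).$$

The continuation subproblem is to minimize

$$H(z;\mu)=F(z;\mu)+K\|M(z;\mu)-\Lambda(\tilde\nu)\|^2,\qquad K=2/\eta^2. \tag{2.4}$$

**Lemma 2.1.** *The derivatives of $r_i$ up to order four are bounded by a constant. Moreover, with $x_i=r_i(z_i)$,*

$$H(0;1)=C(\tilde\nu),\qquad H(z;0)=f(x)+K\|\operatorname{load}(x)-\Lambda(\tilde\nu)\|^2 .$$

**Proof.** The columns of $Pz_i$, $G_i$ and $N_i$ lie in $e^\perp$. On this subspace, $r_i$ convolves a bounded function with a Gaussian density whose covariance is at least $(\eta/q)I$. This bounds the derivatives.

Take $N_i,N_j$ independent of each other and of $(G_i,G_j)$. By (2.3), the pair $\big((1-\eta)G_i+N_i,\ (1-\eta)G_j+N_j\big)$ has the Gaussian law belonging to $\tilde\nu_{ij}$. Hence $F(0;1)=C(\tilde\nu)$ and $M(0;1)=\Lambda(\tilde\nu)$. The formula at $\mu=0$ follows from the definitions. □

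A failed run will be used to correct $\nu$. For this purpose, define the symmetric $nq\times nq$ matrix $\Xi(\Delta)$ by the blocks

$$\begin{aligned}\Xi_{ii}&=\operatorname{Diag}(\Delta_i)-\Delta_i\pi_i^T-\pi_i\Delta_i^T,\\ \Xi_{ij}&=\Delta_{ij}-\Delta_i\pi_j^T-\pi_i\Delta_j^T\quad\text{for edges }ij,\end{aligned} \tag{2.5}$$

with zero blocks for nonadjacent pairs. Let $\nabla_l$ denote differentiation with respect to the $l$-th columns of $z_1,\dots,z_n$. At a point $(z,\mu)$, define the $qk+1$ linear functionals

$$\begin{aligned}g_0(\Delta)&=\frac12\sum_{l=1}^k\Big\langle\nabla_l^2F+2K\sum_p\big(M_p-\Lambda_p(\tilde\nu)\big)\nabla_l^2M_p,\ \Xi(\Delta)\Big\rangle,\\ g_{pl}(\Delta)&=\big\langle\nabla_lM_p,\ (\Delta_1,\dots,\Delta_n)\big\rangle .\end{aligned} \tag{2.6}$$

We identify them with arrays through the inner product of (2.1). For a direction $v=(v_1,\dots,v_n)$, write $\|v\|_\omega^2=\sum_i\omega_i\|v_i\|^2$ and $\|v\|_\infty=\max_i\|v_i\|$.

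**Lemma 2.2.** *There is a constant $\Gamma\ge1$ such that, for all $\nu,z,\mu,v$, the functionals (2.6) have norm at most $\Gamma$ and*

$$|\partial_\mu^2H|\le\Gamma,\qquad |\nabla^3H[v,v,v]|\le\Gamma\|v\|_\infty\|v\|_\omega^2 .$$

**Proof.** Both $F$ and $M_p$ are weighted averages of terms involving at most two facilities. By Lemma 2.1, each term has bounded $z$-derivatives up to order four. Each term also satisfies the heat equation

$$\partial_\mu\mathbb E\psi(z+\sqrt\mu G)=\tfrac12\big\langle\operatorname{Cov}(G),\nabla^2\mathbb E\psi(z+\sqrt\mu G)\big\rangle. \tag{2.7}$$

Applying it twice bounds the first two $\mu$-derivatives of $F$ and $M$, and hence those of $H$.

The first three derivatives of $F$ and $M_p$ along $v$ are $O(\|v\|_\infty)$, $O(\|v\|_\omega^2)$ and $O(\|v\|_\infty\|v\|_\omega^2)$, respectively. The product rule then bounds $\nabla^3H$.

Finally, each functional is $O\big(\sum_i\omega_i\|\Delta_i\|+\sum_{ij}w_{ij}\|\Delta_{ij}\|\big)$. This is $O(\|\Delta\|)$ by the Cauchy–Schwarz inequality. □

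We choose the parameters

$$\kappa=\frac{\eta}{12k},\qquad S=\Big\lceil\frac{2\Gamma}\eta\Big\rceil,\qquad \zeta=\frac{\eta^2}{4qk},\qquad T=\Big\lceil\frac{8\Gamma^2}{\zeta^2}\Big\rceil .$$

**Algorithm 2.1** (*GauSA*).

*Step 1:* Set $\tau:=0$.

*Step 2:* If $L_\tau$ is empty, go to Step 5. Otherwise start a list with any point of $L_\tau$, at depth 0.

*Step 3 (one run):* Remove a system $\nu$ from the list, form $H$, and set $z:=0$. For $\mu=1,\,1-1/S,\dots,1/S$, do the following.

- While some $v$ satisfies $v^T\nabla^2H(z;\mu)v<-\kappa\|v\|_\omega^2$, scale it so that $\|v\|_\infty=\kappa/\Gamma$ and $\nabla H(z;\mu)^Tv\le0$, and set $z:=z+v$.
- Record the functionals (2.6) at the resulting point $(z,\mu)$.

If at the end $H(z;0)\le H(0;1)+\eta$, stop and return $\tilde\nu$ and $x=(r_i(z_i))_i$.

*Step 4:* If the depth of $\nu$ is less than $T$, then for each recorded $g$ add to the list the two projections of $\nu\pm\zeta\Gamma^{-2}g$ onto $L_\tau$ in the norm (2.1), one level deeper. If the list is nonempty, go to Step 3.

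*Step 5:* Set $\tau:=\tau+\eta$ and go to Step 2.

Finding $v$ in Step 3 is a smallest eigenvalue problem. Each projection in Step 4 is a convex quadratic program.

## 3. Convergence analysis

**Lemma 3.1.** *One run makes $O(n)$ eigenvector steps, and each step decreases $H(\cdot\,;\mu)$.*

**Proof.** By Taylor's formula and Lemma 2.2, a step decreases $H$ by at least

$$\Big(\frac\kappa2-\frac\kappa6\Big)\|v\|_\omega^2\ge\frac{\kappa^3}{3\Gamma^2n},$$

where we used $\omega_i\ge1/n$. We have $0\le H\le1+2K$, and there are $S$ values of $\mu$. □

The next lemma is the key step. It says that a failed run records a direction that is correlated with the error in $\nu$.

Fix an optimal solution $y=(y_1,\dots,y_n)$, with $y_i\in\{e_1,\dots,e_q\}$. Let $\nu^*=(y_i,\ y_iy_j^T)$ be its local system.

**Lemma 3.2.** *Consider a run with the system $\nu$, and put $\Delta=\nu^*-\nu$. If every recorded functional satisfies $|g(\Delta)|\le\zeta$, then the run meets the stopping criterion.*

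**Proof.** We have $\Delta_i=y_i-\pi_i$ and $y_iy_i^T=\operatorname{Diag}(y_i)$. Expanding (2.2) and (2.5) gives

$$\Delta_i\Delta_j^T=\Sigma_{ij}+\Xi_{ij}(\Delta)\qquad\text{if $i=j$ or $i,j$ are adjacent}. \tag{3.1}$$

Let $u_l$ be the direction whose $i$-th component has $\Delta_i$ in column $l$ and zeros elsewhere. Let $\Psi$ be $F$ or one of the $M_p$. The Hessian of $\Psi$ vanishes outside the blocks covered by (3.1). Therefore (2.7) and (3.1) give

$$\frac12\sum_l u_l^T\nabla^2\Psi\,u_l=\partial_\mu\Psi+\frac12\sum_l\langle\nabla_l^2\Psi,\Xi(\Delta)\rangle .$$

Applying the chain rule to (2.4), we obtain

$$\frac12\sum_lu_l^T\nabla^2H\,u_l=\partial_\mu H+g_0(\Delta)+K\sum_{p,l}g_{pl}(\Delta)^2. \tag{3.2}$$

Consider a point $(z,\mu)$ at which the functionals are recorded. The inner loop has ended there, and $\|u_l\|_\omega^2\le6$. So the left side of (3.2) is at least $-3k\kappa$. It follows that

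$$-\partial_\mu H\le3k\kappa+\zeta+Kqk\zeta^2\le\frac{3\eta}4 .$$

By Lemma 2.2,

$$H(z;\mu-1/S)\le H(z;\mu)+\frac{3\eta}{4S}+\frac\Gamma{2S^2}\le H(z;\mu)+\frac\eta S .$$

There are $S$ such changes of $\mu$, and the steps between them decrease $H$. Thus the total increase is at most $\eta$. □

**Theorem 3.1.** *Fix $q,k,\eta$. For every instance with $q$ location types and every Gaussian rounding rule with $k$ columns, Algorithm GauSA stops after $O(1)$ runs, $O(1)$ linear or convex quadratic programs and $O(n)$ eigenvector steps. Its output satisfies*

$$\operatorname{cost}(\tilde\nu)\le\mathrm{QAP}+3\eta,\qquad\operatorname{load}(\tilde\nu)=(1-\eta)c+\eta e/q, \tag{3.3}$$

$$f(x)\le C(\tilde\nu)+\eta,\qquad\|\operatorname{load}(x)-\Lambda(\tilde\nu)\|\le\eta. \tag{3.4}$$

*Moreover, $(x_i)_p=0$ whenever $R_i$ never takes the value $e_p$.*

**Proof.** For each $\tau$, the runs form a tree of depth at most $T$ in which each node has at most $2S(qk+1)$ children.

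Suppose that the algorithm reaches the first value $\tau\ge\mathrm{QAP}$. Then $\nu^*\in L_\tau$. If a run with the system $\nu$ fails, Lemma 3.2 gives a recorded functional $g$ with $|g(\nu^*-\nu)|>\zeta$. Projection onto $L_\tau$ does not increase the distance to $\nu^*$. So one of the two systems $\nu'$ generated from $g$ satisfies

$$\|\nu^*-\nu'\|^2<\|\nu^*-\nu\|^2-\frac{2\zeta^2}{\Gamma^2}+\frac{\zeta^2}{\Gamma^2}=\|\nu^*-\nu\|^2-\frac{\zeta^2}{\Gamma^2}.$$

If all runs failed, some system at depth $T$ would be at squared distance less than $8-T\zeta^2/\Gamma^2\le0$ from $\nu^*$, which is impossible.

Hence the algorithm stops with $\tau\le\mathrm{QAP}+\eta$. Together with Lemma 3.1, this proves the operation counts.

Passing from $\nu$ to $\tilde\nu$ changes the types on an edge with probability at most $2\eta$, which gives (3.3). By Lemma 2.1, the stopping criterion reads

$$f(x)+K\|\operatorname{load}(x)-\Lambda(\tilde\nu)\|^2\le C(\tilde\nu)+\eta .$$

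The right side is at most 2, so (3.4) follows. Finally, $x_i$ is an average of values of $R_i$. □

**Remark 3.1.** Any further steps that do not increase $H(\cdot\,;\mu)$ may be inserted in the inner loop without affecting (3.3) and (3.4).

For the rules used below, $R_i$ is piecewise constant on a bounded number of polyhedra. Then $H$ and its derivatives are computed from Gaussian integrals of bounded dimension. The tolerances are constants and each step gains $\Omega(1/n)$, so inverse polynomial accuracy suffices. The running time is therefore polynomial for fixed $q,k,\eta$.

It remains to turn $x$ into a permutation.

**Lemma 3.3.** *Let $\eta,\delta\in(0,1]$. Suppose that $\operatorname{load}(x)\le(1+\eta)c$ and that $(x_i)_p=0$ whenever $c_p<\delta$. If $n\ge4(\eta\delta)^{-4}$, a permutation of cost at most $f(x)+5\eta$ can be found deterministically in polynomial time.*

**Proof.** Draw $x_i'\in\{e_1,\dots,e_q\}$ independently, with mean $x_i$. Then

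$$\mathbb E\big[f(x')+\sqrt n\,\|\operatorname{load}(x')-\operatorname{load}(x)\|^2\big]\le f(x)+n^{-1/2}\le2 .$$

The method of conditional expectations finds an outcome of positive probability whose value is at most this mean. It has $f(x')\le f(x)+\eta$ and load error at most $(2/\sqrt n)^{1/2}\le\eta\delta$. It uses no type with $c_p<\delta$. Hence $\operatorname{load}(x')\le(1+2\eta)c$.

From each overloaded type, move the surplus facilities with the smallest $d_i$ to vacant locations. They are at most a fraction $2\eta$ of the facilities of that type. The cost therefore rises by at most $2\eta\sum_id_i=4\eta$. □

Instances with $n<4(\eta\delta)^{-4}$ have bounded size and are solved by enumeration.

## 4. Approximation results

We begin with facility layout. The rule applies the threshold rounding of [15] along a tree.

Consider a rooted tree whose nodes are nonempty sets of types. The root contains all types, each node is partitioned into at most two children, and all sufficiently deep nodes are singletons. Fewer than $q$ nodes have two children. We take $k=q$ and give each such node $Q$ its own column $G_i^Q$ of $G_i$.

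Facility $i$ walks down from the root. At a node $Q$ with children $Q_0,Q_1$, put

$$a=\frac{\pi_i(Q_0)}{\pi_i(Q)},\qquad h=\mathbf 1_{Q_0}-a\mathbf 1_Q,\qquad\sigma^2=\pi_i(Q)\,a(1-a).$$

Under $\pi_i$, the function $h$ has mean 0 and variance $\sigma^2$. So $\xi=h^TG_i^Q/\sigma$ is standard normal. The walk enters $Q_0$ if $\Phi(\xi)\le a$, and $Q_1$ otherwise. It therefore visits each node $Q$ with probability $\pi_i(Q)$.

**Lemma 4.1.** *Let $ij$ be an edge. Let $\varepsilon$ be the probability under $\nu_{ij}$ that the two types lie in different nodes of depth $s+1$. Then the walks of $i$ and $j$ part at a node of depth $s$ with probability at most $5\sqrt\varepsilon$.*

**Proof.** Fix a node $Q$ of depth $s$ with two children. Mark the quantities of $j$ by primes, and let $(p,p')$ have law $\nu_{ij}$. Let $\varepsilon_Q$ be the probability that $p$ and $p'$ lie in different ones of the three sets $Q_0,Q_1,Q^c$. Put

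$$m_Q=\min\{\pi_i(Q),\pi_j(Q)\},\qquad v=\min\{a(1-a),\,a'(1-a')\}.$$

The values of $h$ differ by at most 1, and $\pi_j(Q)(a'-a)=\mathbb E[h(p')-h(p)]$. Hence

$$\pi_j(Q)|a-a'|\le\varepsilon_Q. \tag{4.1}$$

In the decomposition

$$h(p)-h'(p')=[h(p)-h(p')]+(a'-a)\mathbf 1_Q(p'),$$

each of the two terms thus has second moment at most $\varepsilon_Q$. Let $\cos\theta$, with $\theta\in[0,\pi]$, be the correlation of $\xi$ and $\xi'$. It is also the correlation of $h(p)$ and $h'(p')$. Therefore

$$4\varepsilon_Q\ge\sigma^2+\sigma'^2-2\sigma\sigma'\cos\theta\ge4\sigma\sigma'\sin^2\frac\theta2\ge4m_Qv\Big(\frac\theta\pi\Big)^2. \tag{4.2}$$

Choose $t\in\{\Phi^{-1}(a),\Phi^{-1}(a')\}$ with $\Phi(t)(1-\Phi(t))=v$. The derivative of a bivariate normal distribution function with respect to the correlation is its density. So the probability that exactly one of $\xi,\xi'$ is below $t$ equals

$$\frac1\pi\int_0^\theta\exp\Big(-\frac{t^2}{1+\cos u}\Big)du\le\frac\theta\pi\exp(-t^2/2).$$

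Comparing the Gaussian measure of the square $[-|t|,|t|]^2$ with that of its circumscribed disc gives $1-4v\le1-\exp(-t^2)$. Thus $\exp(-t^2/2)\le2\sqrt v$. By (4.2), the two decisions at $Q$ differ with probability at most

$$|a-a'|+2\sqrt{\varepsilon_Q/m_Q}.$$

Both walks reach $Q$ with probability at most $m_Q$, independently of these decisions. By (4.1), they part at $Q$ with probability at most $\varepsilon_Q+2\sqrt{m_Q\varepsilon_Q}$.

Over the nodes of depth $s$, we have $\sum\varepsilon_Q\le2\varepsilon$ and $\sum m_Q\le1$. The total probability is at most $2\varepsilon+2\sqrt{2\varepsilon}\le5\sqrt\varepsilon$. □

**Theorem 4.1.** *Fix a dimension $d$ and $\eta>0$. Let $A$ be nonnegative with zero diagonal and $e^TAe=1$. Let $B_{uv}=\|\ell_u-\ell_v\|_1/d$ for arbitrary points $\ell_1,\dots,\ell_n\in[0,1]^d$. Then Algorithm GauSA, with a suitable rule, yields in deterministic polynomial time a permutation $X$ with*

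$$\operatorname{trace}(AXBX^T)\le35\,d^{3/2}\sqrt{\mathrm{QAP}}+\eta .$$

**Proof.** *Types.* Let $\rho$ be the reciprocal of a large integer. Move each location to the center of its cell in a mesh of side $\rho$. This leaves $q\le\rho^{-d}$ types and changes the cost of each permutation by at most $\rho$.

Put $\delta_j=q^{-1}(\rho/(2q))^j$. One of the intervals $[\delta_{j+1},\delta_j)$, $0\le j\le q$, contains no $c_p$. For this $j$, put $\delta=\delta_j$ and call $p$ *large* if $c_p\ge\delta$. A large type exists, since $\delta\le1/q$. The other types have total share at most $\rho\delta/2$.

*The rule.* We use a shifted dissection, as in [2]. For $t\in(-1,0]^d$, repeatedly halve the cube $t+[0,2)^d$, cycling through the coordinates. This defines a tree of types.

Run the walk described above. If it ends at $p$, take the last node on its path that contains a large type, and output a fixed large type of that node. If $p$ itself is large, output $p$.

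Suppose that two walks both visit a node $Q$. If $Q$ contains a large type, both outputs lie in $Q$. Otherwise the two outputs coincide.

*Expected cost.* Let $\varepsilon_j$ be the probability that the grid with offset $t$ and side $2^{-j}$ separates the two types of an edge. Here the edge is drawn according to its weight, and the types are drawn from $\nu$.

Nodes at the $d$ depths $jd,\dots,jd+d-1$ have diameter at most $2^{1-j}$. Their children come from unions of cells of this grid. Lemma 4.1 and Jensen's inequality give

$$C(\nu)\le\sum_{j\ge0}d\cdot2^{1-j}\cdot5\sqrt{\varepsilon_j}.$$

For uniformly random $t$, we have $\mathbb E\varepsilon_j\le2^jd\operatorname{cost}(\nu)$. The offsets give only a bounded number of different families $(R_i)$, and the rule selects the one of least expected cost. Then

$$C(\nu)\le\frac{10\,d^{3/2}}{1-2^{-1/2}}\sqrt{\operatorname{cost}(\nu)}\le35\,d^{3/2}\sqrt{\operatorname{cost}(\nu)} .$$

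*Loads.* Apply Theorem 3.1 with accuracy $\eta'=\rho\delta/4$. The output $x$ uses only large types. The walk preserves marginals, so (3.3) and (3.4) give, for each large $p$,

$$\operatorname{load}(x)_p\le c_p+\rho\delta/2+2\eta'\le(1+\rho)c_p .$$

Lemma 3.3 now gives a permutation. Its cost in the original distances is at most

$$35\,d^{3/2}\sqrt{\mathrm{QAP}+2\rho}+7\rho .$$

Taking $\rho$ small enough completes the proof. □

**Remark 4.1.** Minimum bisection is the case $d=1$ with half of the locations at each endpoint. Under the small-set expansion hypothesis, it is hard to distinguish bisection cost at most $\varepsilon$ from cost $\Omega(\sqrt\varepsilon)$ [14]. Under that hypothesis, the order $\sqrt{\mathrm{QAP}}$ in Theorem 4.1 is best possible.

For maximum bisection, we use the following edgewise inequality. Its published proof is computer assisted.

**Lemma 4.2** (*Austrin et al. [4]*). *Let $\beta_1,\dots,\beta_n$ have sum zero and absolute values at most $1-10^{-5}$. One can compute in polynomial time thresholds $t_i$ with $\sum_i\Phi(t_i)=n/2$ and the following property.*

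*Let $s_i,s_j$ be random signs with means $\beta_i,\beta_j$ and $|\mathbb Es_is_j|\le1-10^{-5}$. Let $\xi_i,\xi_j$ be jointly standard normal with the same correlation coefficient as $s_i,s_j$. Then exactly one of the events $\xi_i\le t_i$ and $\xi_j\le t_j$ occurs with probability at least $0.8776\Pr(s_i\ne s_j)$.*

**Theorem 4.2.** *For graphs with nonnegative weights, Algorithm GauSA yields in deterministic polynomial time*

1. *a bisection of weight at least 0.877 times the maximum, when the number of vertices is even;*
2. *a cut of weight at least $\alpha$ times the maximum, for any fixed $\alpha<\alpha_{GW}$.*

**Proof.** Take the two types $\pm1$, with $c=(1/2,1/2)$, $b=I$ and $k=1$. The cost is one minus the weight of the cut. Both maxima are at least 1/2.

For a local system, let $s_i$ be the random type of $i$, and let $\beta_i=\mathbb Es_i$. Let $\gamma_i$ be the difference of the two entries of $G_i$. On each edge, $(\gamma_i,\gamma_j)$ has the same covariance as $(s_i,s_j)$.

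(1) Take $\eta=10^{-5}$. Every system $\tilde\nu$ met by the algorithm satisfies the hypotheses of Lemma 4.2. Let $R_i$ compare $\gamma_i/\sqrt{1-\beta_i^2}$ with $t_i$. Then

$$\Lambda(\tilde\nu)=c,\qquad1-C(\tilde\nu)\ge0.8776\,(1-\operatorname{cost}(\tilde\nu)).$$

Apply Theorem 3.1, and then Lemma 3.3 with $2\eta$ in place of $\eta$. The resulting bisection has weight at least

$$0.8776\,(1-\mathrm{QAP})-14\eta\ge0.877\,(1-\mathrm{QAP}).$$

(2) Double the number of vertices by adding isolated ones, so that every cut extends to a bisection. Let $\gamma_0$ be an independent standard normal variable. On each edge, $\gamma_i+\beta_i\gamma_0$ and $\gamma_j+\beta_j\gamma_0$ are standard normal with correlation $\mathbb Es_is_j$. By [7], their signs differ with probability

$$\frac1\pi\arccos\mathbb Es_is_j\ge\alpha_{GW}\Pr(s_i\ne s_j).$$

The rule outputs these signs for one fixed value of $\gamma_0$. Under $\tilde\nu$, each $\gamma_i$ has variance at least $\eta$, so the expected cut is $O(\eta^{-1/2})$-Lipschitz in $\gamma_0$. A grid of bounded size therefore contains a value whose expected cut is at least the average over $\gamma_0$ minus $\eta$. The rule selects the best grid value.

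Theorem 3.1 gives $1-f(x)\ge\alpha_{GW}(1-\mathrm{QAP})-5\eta$. Round $x$ by conditional expectations, discard the added vertices, and take $\eta$ small. □

No ratio above $\alpha_{GW}$ is possible in polynomial time under the unique games conjecture, unless P = NP [9]. A recent preprint [12] obtains this without the conjecture.

## 5. Lagrangian smoothing

The subproblems (1.2) also admit a worst-case guarantee. As in Lemma 3.2, we test the curvature along a direction built from an optimal solution.

Take a simple graph with $m$ edges, adjacency matrix $W$ and positive degrees $\deg i$. Let $\langle\cdot\rangle$ denote the average over the $2m$ ordered adjacent pairs $(i,j)$. For $x\in[-1,1]^n$, put

$$\varphi(x;\mu)=\langle x_ix_j\rangle+\mu\langle x_i^2\rangle .$$

Rounding $x$ by conditional expectations cuts at least a fraction $(1-\varphi(x;0))/2$ of the edges.

We encode maximum cut as a QAP of order $N=4m$. Vertex $i$ gets $\deg i$ positive and $\deg i$ negative copies. Let $J$ be the $n\times N$ matrix whose $i$-th row has the entries $\pm1/(2\deg i)$ at these copies and zeros elsewhere. Let $\sigma\in\{\pm1\}^N$ have sum zero, and set

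$$A=J^TWJ/(2m),\qquad B=\sigma\sigma^T .$$

Let $u(x)$ have the entries $\pm x_i$ at the copies of $i$, and put $X(x)=(ee^T+u(x)\sigma^T)/N\in P_N$.

**Lemma 5.1.** *For $X\in P_N$ and $x=JX\sigma\in[-1,1]^n$,*

$$PL(X;\mu)=\varphi(x;\mu)+\mu+\mu\|X-X(x)\|^2 .$$

**Proof.** Direct calculation gives $\operatorname{trace}(AXBX^T)=\langle x_ix_j\rangle$ and $\|X(x)\|^2=1+\langle x_i^2\rangle$. Also $JX(x)\sigma=x$, and $u(x)$ lies in the range of $J^T$. Hence $X-X(x)$ is orthogonal to both $ee^T$ and $u(x)\sigma^T$, and thus to $X(x)$. □

For $\mu>0$, subproblem (1.2) therefore reduces to minimizing $\varphi(\cdot\,;\mu)$ on the cube. With a tolerance $\kappa$, we use the two stopping tests

$$\nabla\varphi(x;\mu)^T(v-x)\ge-\kappa\qquad\text{for all }v\in[-1,1]^n, \tag{5.1}$$

$$\varphi\big(\operatorname{Diag}(1-x_i^2)\,v;\mu\big)\ge-\kappa\langle v_i^2\rangle\qquad\text{for all }v\in\mathbb R^n. \tag{5.2}$$

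Every local minimizer passes both tests. If (5.1) fails, a Frank–Wolfe step decreases $\varphi$ by $\Omega(\kappa^2)$. If (5.2) fails, scale $v$ so that $\|v\|_\infty=1/2$. Then both points $x\pm\operatorname{Diag}(1-x_i^2)v$ are feasible, and one of them decreases $\varphi$ by at least $\kappa/(8m)$. For fixed $\kappa$, both tests are thus met after $O(m)$ steps.

**Theorem 5.1.** *There are absolute constants $\kappa>0$ and $S$ with the following property. Start at $x=0$. For $\mu=1,\,1-1/S,\dots,1/S$, move to any point that satisfies (5.1) and (5.2), without increasing $\varphi(\cdot\,;\mu)$. Then the final point rounds to a cut of size at least 0.694 times the maximum.*

**Proof.** Let $y\in\{\pm1\}^n$ be a maximum cut, and let $\varepsilon$ be the fraction of edges it leaves uncut. Put

$$\delta=1-\mu,\qquad D=\tfrac12\langle(x_i+x_j)^2\rangle,\qquad V=\delta\langle1-x_i^2\rangle,\qquad U=D+V=\varphi(x;\mu)+\delta .$$

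Define the even polynomial $g$ and the odd polynomial $h$ by

$$g(t)=(1-t^2)(1-t^2/8),\qquad t\,h(t)=g(t)^2-(1-t^2).$$

On $[-1,1]$, we have $0\le g\le1$ and $|h(t)|\le\frac54|t|(1-t^2)\le\frac52(1-|t|)$. Expansion gives

$$\frac43-g'(t)^2+h'(t)=\frac{(3t^2-1)^2(16-3t^2)}{192}\ge0 .$$

Integrating and using the Cauchy–Schwarz inequality, we get, for $s,t\in[-1,1]$,

$$(g(s)-g(t))^2-(h(s)-h(t))(s-t)\le\tfrac43(s-t)^2. \tag{5.3}$$

Let $x$ pass both tests, and write $g_i=g(x_i)$ and $h_i=h(x_i)$. Test (5.2) with $v_i=y_i(1-x_i^2/8)$ gives

$$\delta\langle g_i^2\rangle\le\tfrac12\langle(g_i-g_j)^2\rangle+2\varepsilon+\kappa .$$

Test (5.1) with $v_i=x_i-\frac25h_i$ gives

$$-\delta\langle x_ih_i\rangle\le-\tfrac12\langle(h_i+h_j)(x_i+x_j)\rangle+\tfrac54\kappa .$$

Add these inequalities and apply (5.3) with $s=x_i$ and $t=-x_j$. With $\varepsilon'=\varepsilon+9\kappa/8$, we obtain $V\le\frac43D+2\varepsilon'$, that is,

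$$V\le\tfrac47\big(U+\tfrac32\varepsilon'\big). \tag{5.4}$$

Let $U_j$ be the value of $U$ after the stage $\delta=j/S$, and let $U_S$ be its value at the final point with $\delta=1$. For $j\ge1$, raising $\delta$ by $1/S$ raises $U$ by $V/j$. The descent that follows does not raise it. By (5.4),

$$U_{j+1}+\tfrac32\varepsilon'\le\Big(1+\frac4{7j}\Big)\big(U_j+\tfrac32\varepsilon'\big).$$

Also $U_j\le j/S$, because $\varphi$ starts at zero and never increases. Fix $\delta_0\in(0,1)$ and iterate from $j=\lceil\delta_0S\rceil$. The fraction of edges cut is at least

$$1-\frac{U_S}2\ge1-\frac12\delta_0^{3/7}-\frac34\big(\delta_0^{-4/7}-1\big)\varepsilon-O(\kappa+1/S).$$

For $\delta_0=0.849^7$, the right side is at least $0.69401-0.69355\,\varepsilon-O(\kappa+1/S)$. This exceeds $0.694(1-\varepsilon)$ when $\kappa$ and $1/S$ are small enough. □

**Remark 5.1.** Both the curvature test and the continuation matter. The point $x=0$ is a KKT point for every $\mu$, and its expected cut is half of the edges. On a cycle of length four, the point $(1,1,-1,-1)$ passes both tests at $\mu=0$ and attains only half of the maximum.

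## 6. Conclusions and further discussion

For nonnegative flows and a fixed number of location types, continuation with restarts realizes any edgewise Gaussian rounding guarantee, including its loads, up to a fixed error. The reason is identity (3.2). Either a run preserves the smoothed objective, or it records a direction that moves the smoothing parameters toward an optimal solution. Repeated runs were suggested in [19]. Here they become provably useful because the smoothing changes from one run to the next.

The results are theoretical. Our bound on the number of restarts is independent of $n$ but exponential in a power of $1/\eta$, and for layout problems the dependence is larger still. Theorem 4.1 is informative only when the normalized optimum is small. Theorem 5.1 uses a different schedule and stopping test from [19], so it does not cover that implementation unchanged.

Two questions remain open. The first is whether a number of restarts polynomial in $1/\eta$ suffices under assignment constraints. The second is the exact worst-case ratio of Lagrangian smoothing for maximum cut.
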